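# The complexity of partially observable multistage stochastic programming with many candidate models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex multistage stochastic programs whose exogenous noise follows an unknown one of $m$ candidate Markov chains. Assuming relatively complete recourse and total cost in $[0,1]$, we compute a randomized policy that is optimal up to any fixed additive error, plus the error of interpolating the physical state from $S$ points. The running time is quasi-polynomial in $m$, $S$, the horizon, and the number of noise values. No mixing or identifiability condition is needed. Under the randomized exponential time hypothesis, the exponent, of order $\log m\log S$, is optimal up to polylogarithmic factors in the horizon and the number of noise values. If the candidate can be redrawn over time, even constant error is PSPACE-hard.

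*Keywords:* approximation scheme, Bayesian, computational complexity, multistage, partially observable, stochastic programming

## 1. Introduction

Partially observable multistage stochastic programming lets an agent learn the distribution of the uncertainty while acting on it. In the framework of Dowson, Morton, and Pagnoncelli [1], the modeler supplies $m$ candidate distributions and the agent carries a Bayesian belief about them. The cost-to-go function is convex in the physical state and concave in the belief. This leads to a convergent variant of stochastic dual dynamic programming (SDDP) [2].

The approach is useful only if some candidate is close to the truth, so a modeler would like $m$ to be large. However, each candidate adds a dimension to the belief. Interpolating the belief on a grid [3] takes time exponential in $m$, and sampling a scenario tree [4] takes time exponential in the horizon $T$. With a known, stagewise-independent distribution, by contrast, the number of SDDP iterations is polynomial in $T$ for Lipschitz problems of fixed state dimension [5, 6]. How much does learning add to the cost of solving a multistage stochastic program?

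The literature on partially observable Markov decision processes does not settle this question. These problems are PSPACE-hard [7], as are their multi-model special cases [8], but the reductions use observations that depend on the decisions. Quasi-polynomial algorithms exist when each observation is informative about the hidden state [9, 10]. With many candidates and few noise values it is not, and the exponent in [10] grows at least linearly in $m$. Finite-window guarantees [11] rely on a filter that forgets its past, whereas a fixed candidate is learned by accumulating evidence. For exogenous uncertainty there are structural results [12] and approximation schemes for optimal stopping [13]. We know of no guarantee for the model of [1] that avoids exponential dependence on both $m$ and $T$ without further assumptions.

This paper shows that the number of candidates need enter the exponent only through its logarithm. Consider a convex problem with relatively complete recourse, total cost in $[0,1]$, and observations in a finite set $Y$. If the physical state is interpolated from $S$ points, we obtain error $O(\varepsilon)$ beyond the interpolation error in time

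$$
(ST/\varepsilon)^{O(\varepsilon^{-2}\log m\,\log T\,\log|Y|)}.
$$

The method does not discretize the belief. Instead, it supposes that the agent receives a few extra observations, which we call *ghosts*. The belief treats ghosts and real observations alike, and this symmetry makes the averaged cost-to-go close to a low-degree function of the history. Ghosts also carry little information, so the agent can simulate them itself.

Several ingredients are borrowed. We solve an approximate linear program [14] by stochastic approximation [15, 16], and ghosts are an information relaxation in the sense of [17]. Passing from noise stability to low degree is a standard technique in learning theory [18], based on the Efron–Stein decomposition [19]. Telescoping entropy bounds appear in [20, 21]. The lower bounds combine the sum-check protocol [22, 23] with the secret spot checks used in memory checking [24]. To our knowledge, the ghost construction and its use in rounding an approximate linear program are new.

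Our contributions are: (i) the approximation scheme just stated; (ii) a variant for stage costs in $[0,1]$, whose error beyond interpolation is $O(\varepsilon\sqrt T)$ when the incoming state has a bounded effect on future cost; (iii) extensions to switching regimes of bounded path entropy and to the worst case over candidates; and (iv) lower bounds showing that the exponent is nearly optimal under the randomized exponential time hypothesis, and that unrestricted switching is PSPACE-hard. These are worst-case results, and we make no claim about practical speed.

Section 2 states the model, and Section 3 develops ghost observations. Section 4 presents the algorithm and its guarantees. Section 5 gives the extensions, and Section 6 constructs the hard instances.

## 2. Policy graphs with candidate models

There are $T=2^L\ge2$ stages; trivial stages can be appended to reach a power of two. At stage $t$ the agent observes $y_t\in Y$, where $2\le|Y|<\infty$. It then chooses $u_t\in U_t(x_{t-1},y_t)$, pays $C_t(x_{t-1},u_t,y_t)$, and moves to $x_t=f_t(x_{t-1},u_t,y_t)$. The values $x_0$ and $y_0$ are fixed, and $h_t=(y_0,\dots,y_t)$ is the history.

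**Definition 1.** In a *candidate model*, an unobserved index $\theta\in\{1,\dots,m\}$ is drawn from a known prior. Given $\theta$, the observations form a Markov chain with known, possibly time-dependent, transition matrices that do not depend on the controls. The *belief* is $b_\theta(h_t)=\mathbb P(\theta\mid h_t)$, and $v^*$ is the least expected total cost of a nonanticipative policy.

In the language of [1], the policy graph consists of $m$ copies of a fully observable graph, each with its own probabilities. Corresponding nodes form an ambiguity set, and $y_t$ records the ambiguity set and the noise. We let $H\ge1$ be an upper bound on the entropy of the prior in nats. The choice $H=1+\ln m$ is always valid.

We make the following assumptions.

- **(A1)** The state set $X_t$ is the convex hull of a given set $Z_t$ of at most $S$ *trial points*, where $S\ge2$ and $Z_0=\{x_0\}$. For $x\in X_{t-1}$, the set $U_t(x,y)$ is nonempty and each of its controls leads into $X_t$.
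- **(A2)** For each $t$ and $y$, the feasible pairs $(x,u)$ form a polytope, on which $f_t$ is affine and $C_t$ is convex and piecewise linear.
- **(A3)** Stage costs lie in $[0,1]$.

Where indicated, we also use a normalization of the total cost.

- **(A4)** Every feasible trajectory from $x_0$ has total cost at most 1.

**Definition 2.** A *move* at $(t,x,y)$ is a control $u\in U_t(x,y)$ together with a probability vector $\gamma$ on $Z_t$ whose mean is $f_t(x,u,y)$. Its cost is $c=C_t(x,u,y)$. For a function $W$ on $Z_t$, the *subproblem* is the linear program

$$
Q_t(x,y,W)=\min\{c+\gamma^\top W:\ (u,\gamma)\text{ is a move at }(t,x,y)\}. \tag{1}
$$

The *inner approximation* has $V_T=0$ and

$$
q_t(x,h_t)=Q_t\big(x,y_t,V_t(\cdot,h_t)\big),\qquad V_{t-1}(z,h_{t-1})=\mathbb E[q_t(z,h_t)\mid h_{t-1}].
$$

Its value is $v^Z=V_0(x_0,h_0)$.

The inner approximation discretizes only the physical state. It still has exponentially many histories.

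**Lemma 1.** *Assume (A1)–(A2). Suppose that at each stage a move $(u_z,\gamma_z)$, of cost $c_z$, is selected for every $z\in Z_{t-1}$. Put $\lambda_0=1$ and $\lambda_t=\sum_z\lambda_{t-1}(z)\gamma_z$. Then the controls $u_t=\sum_z\lambda_{t-1}(z)u_z$ are feasible, the states are $x_t=\sum_z\lambda_t(z)z$, and the cost of stage $t$ is at most $\bar c_t=\sum_z\lambda_{t-1}(z)c_z$.*

*Proof.* Use induction on $t$ and the convexity in (A2). □

Selecting optimal moves shows that $v^*\le v^Z$. A problem with $S$ physical states and finitely many actions fits the model exactly. In that case $X_t$ is a simplex, $Z_t$ is its vertex set, and $u$ is a distribution over state–action pairs. The cost-to-go is then linear in $x$, so $v^Z=v^*$. Section 5 treats grids.

## 3. Ghost observations

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon^2/(HL)$. For stagewise-independent candidates, it would be enough to reveal a second sample of each observation with probability $\eta$. For Markov candidates, a ghost must be interchangeable with a piece of the real path. We therefore resample bridges over the *dyadic intervals* $[i2^j,(i+1)2^j]\subseteq[0,T]$.

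**Definition 3.** Fix $\theta$, a dyadic interval $J$, and the observations at its two ends. If $J$ has length one, a *bundle* over $J$ is empty. Otherwise it is an ordered list of independent *branches*, two with probability $\eta$ and one with probability $1-\eta$. A branch consists of an observation at the midpoint of $J$, drawn from its law given $\theta$ and the end values, and conditionally independent bundles over the two halves of $J$.

Draw $\theta$, then $y_T$, and then a bundle over $[0,T]$. Following the first branch of each bundle produces a path with the correct law, which we take to be the real observations. We continue to denote the joint law by $\mathbb P$.

The *ghost* $\Gamma_J$ is the second branch, if any, of the bundle that the real path meets over $J=[s,t]$. Given $\theta$ and the real path, the ghosts are independent. For $J$ of length at least two, $\Gamma_J$ is present with probability $\eta$, and is then a fresh branch with end values $y_s,y_t$. Let $\Gamma_t$ collect the ghosts of intervals that end at $t$, and put $G_t=(h_t,\Gamma_1,\dots,\Gamma_t)$.

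The maximal dyadic intervals in $[0,t]$ are its *blocks*, and their endpoints, including 0, are the *anchors* of $t$. There are at most $L$ blocks. We can regard $G_t$ as the observations at the anchors together with one bundle over each block. These bundles are independent given $\theta$ and the anchor values.

**Definition 4.** Let $\bar G_t$ be $G_t$ with the order of every list forgotten. A *route* through $\bar G_t$ is the history obtained by choosing a branch uniformly at random in each bundle encountered.

**Lemma 2.** *(i) Given $(\theta,\bar G_t)$, the history $h_t$ is distributed as a route through $\bar G_t$. (ii) The law of $(y_t,\bar G_t)$ given $G_{t-1}$ depends only on $\bar G_{t-1}$.*

*Proof.* Given $\theta$, the probability of a value of $G_t$ is a product that does not depend on the order of any list. Hence randomly permuting every list preserves the law of $G_t$. It also leaves $\bar G_t$ unchanged and turns $h_t$ into a route. This proves (i).

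For the same reason, the posterior of $\theta$ given $G_{t-1}$ depends only on $\bar G_{t-1}$. Every dyadic interval ending at $t$ starts at an anchor of $t-1$. So, given $(\theta,G_{t-1})$, the law of $(y_t,\Gamma_t)$ depends only on $\theta$ and those anchor values. Finally, $\bar G_t$ is a function of $(\bar G_{t-1},y_t,\Gamma_t)$. □

The agent cannot generate true ghosts, because it does not know $\theta$. It can, however, draw $\Gamma_t$ from $\mathbb P(\cdot\mid G_{t-1},y_t)$ by first drawing a candidate from the corresponding posterior. If the conditioning event has probability zero, it takes the ghosts to be absent. A bundle has size $O(T^2)$, so this takes polynomial time. Let $\mathbb P'$ be the law of $(\theta,G_T)$ with these simulated ghosts.

**Lemma 3.** $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\varepsilon^2$.

*Proof.* The two laws differ only in how ghosts are drawn. By the chain rule, the divergence is $\sum_t I(\theta;\Gamma_t\mid G_{t-1},y_t)$, where $I$ denotes mutual information.

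Given $(\theta,G_{t-1},y_t)$, the ghosts in $\Gamma_t$ are independent, and the law of $\Gamma_{[s,t]}$ depends only on $(\theta,y_s,y_t)$. Entropy is subadditive and does not increase under conditioning, so

$$
I(\theta;\Gamma_t\mid G_{t-1},y_t)\le\sum_{J=[s,t]} I(\theta;\Gamma_J\mid G_s,y_t).
$$

The sum is over dyadic intervals of length at least two that end at $t$.

Let $\Gamma'_J$ be the first branch of the bundle that the real path meets over $J$. Given $(\theta,G_s,y_t)$, it has the same law as a ghost that is present. Presence is independent of $(\theta,G_s,y_t)$, and $(\Gamma'_J,y_t)$ is a function of $G_t$. Therefore

$$
I(\theta;\Gamma_J\mid G_s,y_t)=\eta\,I(\theta;\Gamma'_J\mid G_s,y_t)\le\eta\,I(\theta;G_t\mid G_s).
$$

Over the intervals of one length, the right-hand side telescopes to at most $\eta H$. There are $L$ lengths, and $\eta HL=\varepsilon^2$. □

Fix $t$. Each non-anchor time in $[0,t]$ is the midpoint of exactly one dyadic interval, and its *children* are the integer midpoints of the two halves. This defines a forest of at most $L$ binary trees. A set $K$ of non-anchor times is *closed* if it contains every ancestor of each of its elements. We write $y_K$ for the observations at $K$ and at the anchors.

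A closed set can be encoded with one bit per root and two bits per element. Hence there are at most $2^{L+2D}$ closed sets of size at most $D$.

**Lemma 4.** *Fix $\theta$, $t$, and an integer $D$. Let $F$ be a function of $\bar G_t$ with $|F|\le T$, and put $g(h_t)=\mathbb E[F\mid\theta,h_t]$. There are functions $g_K$ of $y_K$, indexed by closed sets, such that $|g_K|\le2^{|K|}T$ and*

$$
\mathbb E\Big[\Big(g-\sum_{|K|\le D}g_K\Big)^2\ \Big|\ \theta\Big]^{1/2}\le Te^{-\eta D/4}.
$$

*Proof.* All expectations are conditional on $\theta$. We work in the space $L^2$ of functions of $h_t$. For closed $K$, let $\Pi_K=\mathbb E[\,\cdot\mid y_K]$.

Let $K$ and $K'$ be closed. The anchors and the points of $K\cap K'$ cut $[0,t]$ into dyadic intervals. By the Markov property, the pieces of the path in these intervals are independent given $y_{K\cap K'}$. The interior of such an interval cannot meet both $K$ and $K'$, since both sets would then contain its midpoint. Thus $y_K$ and $y_{K'}$ are conditionally independent given $y_{K\cap K'}$, and

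$$
\Pi_K\Pi_{K'}=\Pi_{K\cap K'}.
$$

These orthogonal projections commute, so they can be diagonalized together. On a joint eigenspace, the sets whose projections act as the identity form a nonempty family that is closed under intersections and closed supersets. Consequently, there is an orthogonal decomposition $L^2=\bigoplus_K E_K$, where $\Pi_{K'}$ is the identity on $E_K$ if $K\subseteq K'$ and is zero on $E_K$ otherwise.

Let $g_K$ be the component of $g$ in $E_K$. Every closed proper subset of $K$ omits a leaf of $K$, so

$$
g_K=\Pi_K\prod_{v\text{ a leaf of }K}\big(\mathrm{Id}-\Pi_{K\setminus\{v\}}\big)\,g.
$$

This shows that $g_K$ is a function of $y_K$ bounded by $2^{|K|}T$. We set it to zero at values of probability zero.

Now take two conditionally independent routes $h',h''$ through $\bar G_t$. Let $\mathbf K$ be the set of midpoints of the bundles that both routes enter and in which they choose the same branch. In a bundle that both enter, they separate with probability $\eta/2$, independently of the contents of the branches. Hence $\mathbf K$ is closed, and $\mathbb P(K\subseteq\mathbf K)=(1-\eta/2)^{|K|}$ for closed $K$.

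Given $\mathbf K$, the routes share $y_{\mathbf K}$, which has its usual law, and they fill the remaining gaps with independent bridges. For every $\psi\in L^2$, Lemma 2(i) therefore gives

$$
\mathbb E\big[\mathbb E[\psi\mid\bar G_t]^2\big]=\mathbb E[\psi(h')\psi(h'')]=\mathbb E\|\Pi_{\mathbf K}\psi\|^2=\sum_K(1-\eta/2)^{|K|}\|\psi_K\|^2.
$$

Take $\psi=\sum_{|K|>D}g_K$. By the Cauchy–Schwarz inequality,

$$
\|\psi\|^2=\mathbb E[g\psi]=\mathbb E\big[F\,\mathbb E[\psi\mid\bar G_t]\big]\le Te^{-\eta D/4}\|\psi\|. \qquad\square
$$

## 4. Solution method

Fix $\delta\in(0,1)$ and put $D=\lceil4\eta^{-1}\ln(6ST^2/\delta)\rceil$. For $1\le t<T$ we use the basis functions

$$
b_\theta(h_t)\,\mathbf 1\{y_K=a\}, \tag{2}
$$

where $\theta$ is a candidate, $K$ is closed with $|K|\le D$, and $a$ is a possible value of $y_K$. There are at most $B=m(4|Y|)^{L+D}$ of them per stage.

A coefficient vector $w$ has one entry for each stage, trial point, and basis function. It defines functions $W^w_t(z,h_t)$, and we always set $W_0=W_T=0$. The remaining parameters are

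$$
R=2^DT\sqrt{TSB},\qquad A=2TB,\qquad N=\lceil(6RA/\delta)^2\rceil,\qquad \nu=\lceil3ST^2/\delta\rceil.
$$

At iteration $k$ the coefficients are $w^k$, and $W^k=W^{w^k}$. Let $z^k_t(h_{t-1})$ be a trial point at which the Bellman inequality has the least slack:

$$
z^k_t(h_{t-1})\in\arg\min_{z\in Z_{t-1}}\Big\{\mathbb E\big[Q_t\big(z,y_t,W^k_t(\cdot,h_t)\big)\mid h_{t-1}\big]-W^k_{t-1}(z,h_{t-1})\Big\}. \tag{3}
$$

The *move of iterate $k$ at $h_t$* is an optimal move in the subproblem at this trial point. Its cost and weights are $c^k_t(h_t)$ and $\gamma^k_t(h_t)$. Ties are broken by a fixed rule. For arbitrary functions $W$, define

$$
\Phi^k(W)=\mathbb E\sum_{t=1}^T\Big[c^k_t(h_t)+\gamma^k_t(h_t)^\top W_t(\cdot,h_t)-W_{t-1}\big(z^k_t(h_{t-1}),h_{t-1}\big)\Big], \tag{4}
$$

and let $\Phi=N^{-1}\sum_k\Phi^k$. These functionals are affine in $W$. Algorithm 1 performs stochastic gradient ascent on them.

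**Algorithm 1: Training.**

> set $w^1=0$
> **for** $k=1,\dots,N$ **do**
> &emsp; sample a history $h_T$
> &emsp; **for** $t=1,\dots,T$ **do** solve (3) and obtain the move of iterate $k$ at $h_t$
> &emsp; let $\hat g^k$ be the gradient in $w$ of the sum in (4) along $h_T$, with $W=W^w$
> &emsp; let $w^{k+1}$ be the projection of $w^k+R\hat g^k/(A\sqrt N)$ onto $\{\|w\|_2\le R\}$
> **return** $w^1,\dots,w^N$

**Lemma 5.** *Assume (A1)–(A3). In expectation over the training samples, $\sup_{\|w\|_2\le R}\Phi(W^w)$ is at most $v^Z+\delta/3$.*

*Proof.* Use the optimal moves of the inner approximation, drawing each next trial point from the weights $\gamma$. The trial point entering stage $t$ is independent of $y_t$ given $h_{t-1}$. By (1) and (3), substituting these points and moves in (4) cannot decrease $\Phi^k(W^k)$. After the substitution the sum telescopes, so $\Phi^k(W^k)\le v^Z$.

We have $\|\hat g^k\|_2\le A$. The usual projected-gradient inequality [15] gives $\sum_k\langle\hat g^k,w-w^k\rangle\le RA\sqrt N$ whenever $\|w\|_2\le R$.

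Let $g^k$ be the gradient of $w\mapsto\Phi^k(W^w)$. The vectors $g^k-\hat g^k$ are martingale differences with second moment at most $A^2$. Hence $\mathbb E\langle g^k-\hat g^k,w^k\rangle=0$ and $\mathbb E\|\sum_k(g^k-\hat g^k)\|_2\le A\sqrt N$. The expected supremum is therefore at most $v^Z+2RA/\sqrt N\le v^Z+\delta/3$. □

Lemma 5 does not yet give a policy, because the trial point chosen in (3) need not be the one produced by the previous move. Algorithm 2 repairs this by evaluating the iterates on random routes. It uses a fixed *default move* for each $(t,z,y)$. If $(G_{t-1},y_t)$ has $\mathbb P$-probability zero, it uses only default moves.

**Algorithm 2: Ghost policy.**

> set $\lambda_0=1$ and $G_0=(y_0)$
> **for** $t=1,\dots,T$ **do**
> &emsp; observe $y_t$
> &emsp; draw $\nu$ independent pairs $(k,h)$, with $k$ uniform on $\{1,\dots,N\}$ and $h$ an independent route through $\bar G_{t-1}$
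> &emsp; **for** $z\in Z_{t-1}$ **do**
> &emsp;&emsp; find the first pair with $z^k_t(h)=z$, and select the move of iterate $k$ at $(h,y_t)$
> &emsp;&emsp; if there is no such pair, select the default move
> &emsp; apply the control of Lemma 1 and compute $\lambda_t$
> &emsp; draw $\Gamma_t$ from $\mathbb P(\cdot\mid G_{t-1},y_t)$

The algorithm runs under $\mathbb P'$. We first analyze it under $\mathbb P$, that is, with its last line replaced by the arrival of true ghosts. From here on, the expected cost of a policy includes the randomness of training.

**Lemma 6.** *Assume (A1)–(A3). Under $\mathbb P$, Algorithms 1 and 2 satisfy $\mathbb E\sum_t\bar c_t\le v^Z+\delta$.*

*Proof.* Condition on the training samples. Put $F_T=0$ and

$$
F_{t-1}(z,\bar G_{t-1})=\mathbb E\big[c_z+\gamma_z^\top F_t(\cdot,\bar G_t)\mid\bar G_{t-1}\big],
$$

where $c_z$ and $\gamma_z$ belong to the move that Algorithm 2 selects for $z$. Then $0\le F_t\le T-t$. By Lemma 2(ii) and backward induction, $\mathbb E\sum_t\bar c_t=F_0$.

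For $t\ge1$ let $W_t(z,h_t)=\mathbb E[F_t(z,\bar G_t)\mid h_t]$, and let $W_0=0$. With $k$ uniform and independent, the tower property gives

$$
\Phi(W)-F_0=\sum_{t=1}^T\mathbb E\Big[c^k_t(h_t)+\gamma^k_t(h_t)^\top F_t(\cdot,\bar G_t)-F_{t-1}\big(z^k_t(h_{t-1}),\bar G_{t-1}\big)\Big]. \tag{5}
$$

By Lemma 2, given $(\bar G_{t-1},y_t,\bar G_t)$, the pair $(k,h_{t-1})$ has the law of one pair drawn in Algorithm 2.

Condition on $\bar G_{t-1}$. Let $\mu(z)$ be the probability that a pair yields $z$. Let $\alpha(z)$ be the mean of $c^k_t+(\gamma^k_t)^\top F_t$ given that it does. The $t$th term of (5) then has conditional mean

$$
\sum_z\mu(z)\big(\alpha(z)-F_{t-1}(z,\bar G_{t-1})\big).
$$

The default move is used at $z$ with probability $(1-\mu(z))^\nu$. Otherwise the selected move has mean $\alpha(z)$. The displayed quantity is thus at most $T\sum_z\mu(z)(1-\mu(z))^\nu\le TS/\nu$ in absolute value. It follows that $|\Phi(W)-F_0|\le\delta/3$.

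Next, write $W_t(z,h_t)=\sum_\theta b_\theta(h_t)\,\mathbb E[F_t(z,\bar G_t)\mid\theta,h_t]$. Apply Lemma 4 to each conditional expectation and keep the terms with $|K|\le D$. This gives a combination $W^w$ of the basis functions (2) whose coefficients are at most $2^DT$ in absolute value. Hence $\|w\|_2\le R$, and

$$
\mathbb E\max_z|W_t(z,h_t)-W^w_t(z,h_t)|\le STe^{-\eta D/4}.
$$

By (4), $|\Phi(W)-\Phi(W^w)|\le2ST^2e^{-\eta D/4}\le\delta/3$. So $F_0\le\sup_{\|w\|_2\le R}\Phi(W^w)+2\delta/3$, and Lemma 5 completes the proof. □

We count arithmetic operations, random draws, and solutions of the linear program (1) as single operations.

**Theorem 1.** *Consider a candidate model satisfying (A1)–(A4), and let $\varepsilon,\delta\in(0,1)$. Algorithms 1 and 2 define a feasible randomized policy whose expected cost $v$ satisfies*

$$
\sqrt v\le\sqrt{v^Z+\delta}+\varepsilon,\qquad\text{and hence}\qquad v\le v^Z+\delta+2\varepsilon.
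$$

*The number of operations needed to train and execute it is at most*

$$
m^{O(1)}\,(ST/\delta)^{O(\varepsilon^{-2}H\log T\log|Y|)}. \tag{6}
$$

*Proof.* Feasibility follows from Lemma 1. For a random variable $\chi\in[0,1]$, the triangle inequality in $\ell_2$ and the bound of Hellinger distance by divergence give

$$
\sqrt{\mathbb E'\chi}-\sqrt{\mathbb E\chi}\le\big\|\sqrt{\mathbb P'}-\sqrt{\mathbb P}\big\|_2\le\sqrt{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')}\le\varepsilon. \tag{7}
$$

Let $\chi$ be the mean total cost of the policy given $G_T$. This is the same function under both laws, and it lies in $[0,1]$ by (A4). We have $\mathbb E'\chi=v$, and $\mathbb E\chi\le v^Z+\delta$ by Lemmas 1 and 6. This proves the first inequality. The second follows because $v\le1$.

The work is polynomial in $B$, $S$, $T$, and $1/\delta$. Since $D=O(\varepsilon^{-2}HL\log(ST/\delta))$, this gives (6). □

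Normalization (A4) measures error against the range of the total cost. This is natural when decisions are irreversible. When the system can recover from a poor state, a finer scale is available. Define

$$
\rho_t=\max|q_t(z,h_t)-q_t(z',h_t)|,\qquad \sigma=\Big(\sum_t\rho_t^2\Big)^{1/2},
$$

where the maximum is over $z,z'\in Z_{t-1}$ and histories of positive probability. For example, suppose that emergency purchases and disposals can offset any difference in incoming inventory at cost at most $\rho$. Then $\sigma\le\rho\sqrt T$, although the total cost may be of order $T$.

To reach this scale, the agent monitors the likelihood ratio

$$
\Lambda_t=\prod_{j\le t}\frac{\mathbb P(y_j\mid G_{j-1})}{\mathbb P(y_j\mid h_{j-1})}.
$$

At the first stage $\tau$ with $\Lambda_\tau<1/2$, it *restarts* before acting. That is, it discards its ghosts and applies the whole procedure to the remaining problem. That problem has initial state $x_{\tau-1}$, known first observation $y_\tau$, and prior $b(h_\tau)$. We set $\tau=\infty$ if there is no restart.

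**Theorem 2.** *Consider a candidate model satisfying (A1)–(A3). Let $\varepsilon\in(0,1/5]$, $\delta\in(0,1)$, and $H=1+\ln m$. The policy with restarts has expected cost at most $v^Z+6\varepsilon\sigma+4\delta$, and its total work is bounded by (6).*

*Proof.* First consider Algorithm 2 without restarts. Suppressing histories, put

$$
\Delta_t=\bar c_t+\lambda_t^\top V_t-\lambda_{t-1}^\top q_t\ge0,\qquad \xi_t=\lambda_{t-1}^\top(q_t-V_{t-1}).
$$

Then $\sum_t\bar c_t=v^Z+\sum_t\Delta_t+\sum_t\xi_t$. Under $\mathbb P$,

$$
\mathbb E\xi_t=\mathbb E\sum_y\big(\mathbb P(y\mid G_{t-1})-\mathbb P(y\mid h_{t-1})\big)\,\lambda_{t-1}^\top q_t\big(\cdot,(h_{t-1},y)\big).
$$

Replacing $\lambda_{t-1}$ by a fixed unit vector makes the right-hand side zero. Subtracting that expression and using Pinsker's inequality gives $|\mathbb E\xi_t|\le\rho_t\sqrt{2\kappa_t}$. Here $\kappa_t$ is the expected divergence of $\mathbb P(y_t=\cdot\mid G_{t-1})$ from $\mathbb P(y_t=\cdot\mid h_{t-1})$.

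Under $\mathbb P'$, the law of $y_t$ given the agent's past is $\mathbb P(\cdot\mid h_{t-1})$. Ghosts and other draws have the same law given that past under both measures. Thus $\Lambda_t$ is the density of $\mathbb P$ with respect to $\mathbb P'$ on the agent's information at stage $t$. In particular, $\sum_t\kappa_t=\mathbb E\ln\Lambda_T\le\varepsilon^2$ by Lemma 3. Lemma 6 and the Cauchy–Schwarz inequality now give

$$
\mathbb E\sum_t\Delta_t\le\zeta:=\delta+\sqrt2\,\varepsilon\sigma.
$$

Since $\Lambda_t\ge1/2$ for $t<\tau$, we have $\mathbb E'\sum_{t<\tau}\Delta_t\le2\zeta$. Since $\Lambda_\tau<1/2$, we also have $\mathbb P(\tau\le T)\le\mathbb P'(\tau\le T)/2$. Inequality (7) then yields $\mathbb P'(\tau\le T)\le\varepsilon^2/(1-2^{-1/2})^2\le1/2$.

Under $\mathbb P'$ the $\xi_t$ are martingale differences, so optional stopping gives

$$
\mathbb E'\Big[\sum_{t<\tau}\bar c_t+\mathbf 1\{\tau\le T\}\lambda_{\tau-1}^\top q_\tau\Big]\le v^Z+2\zeta.
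$$

The inner approximation of the remaining problem has value $q_\tau(x_{\tau-1},h_\tau)$, which is at most $\lambda_{\tau-1}^\top q_\tau$ by convexity. Its parameter $\sigma$ is no larger. It also has fewer stages before padding, because $\Lambda_1=1$. By induction on the number of stages, the excess cost is at most $2\zeta+\frac12\cdot4\zeta=4\zeta$. There are fewer than $T$ restarts. □

## 5. Continuous states, switching regimes, and robustness

**Corollary 1.** *Consider a candidate model with $m\ge2$ that satisfies (A1)–(A4) with $X_t=[0,1]^d$ for $t\ge1$. Suppose its cost-to-go functions are $M$-Lipschitz in the physical state for the maximum norm, where $M\ge1$. A randomized policy with expected cost at most $v^*+4\varepsilon$ can be trained and executed in*

$$
(TM/\varepsilon)^{O(d\,\varepsilon^{-2}\log m\log T\log|Y|)}
$$

*operations.*

*Proof.* Let $Z_t$ be a grid of mesh at most $\varepsilon/(TM)$. Write an optimal outgoing state as a convex combination of the corners of its cell. This loses at most $\varepsilon/T$ per stage, so backward induction gives $v^Z\le v^*+\varepsilon$. Apply Theorem 1 with $\delta=\varepsilon$. □

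We call the trial points *$\varepsilon$-accurate* if $v^Z\le v^*+\varepsilon$ for every law of the observations. This holds for finite-state problems. It also holds for the grid above if the Lipschitz bound is valid for every law.

A general acyclic policy graph with an ambiguity partition can be unrolled by stage. It then becomes a Markov chain $(i_t,y_t)$, in which the hidden *regime* $i_t\in\{1,\dots,r\}$ identifies a node within the current ambiguity set.

**Corollary 2.** *Let the observations come from such a chain, and let $H\ge1$ be a given bound on the entropy of $(i_1,\dots,i_T)$. Assume (A1)–(A4) with $\varepsilon$-accurate trial points, where $\varepsilon\le1/2$. A randomized policy with expected cost at most $v^*+6\varepsilon$ can be trained and executed in*

$$
r^{O(1)}(ST/\varepsilon)^{O(\varepsilon^{-2}H\log T\log|Y|)}
$$

*operations.*

*Proof.* Let $\theta$ be the regime path. Given $\theta$, the probability of a history is a product of factors in consecutive observations. The observations therefore form a Markov chain, whose transition matrices are found by backward recursion.

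Let $\Theta$ contain the paths of probability at least $e^{-H/\varepsilon}$. There are at most $e^{H/\varepsilon}$ of them, and they can be listed by extending prefixes of at least that probability. Markov's inequality for $-\ln\mathbb P(\theta)$ gives $\mathbb P(\theta\notin\Theta)\le\varepsilon$.

Conditioning on $\Theta$ yields a candidate model whose prior has entropy at most $2H$. It changes the expected cost of every policy by at most $\varepsilon$. Apply Theorem 1 with $\delta=\varepsilon$. □

If the expected number of regime changes is $k$, we can take $H=O((k+1)\log(rT))$. The scheme thus remains quasi-polynomial when $k$ is polylogarithmic.

The next result treats the candidates as an ambiguity set. Nature selects one candidate for the entire horizon, and the policy may learn about its choice.

**Corollary 3.** *Consider $m\ge2$ candidates, and assume (A1)–(A4) with $\varepsilon$-accurate trial points. There is a randomized policy whose expected cost under every candidate is at most*

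$$
\min_\pi\max_\theta\mathbb E[\text{cost of }\pi\mid\theta]+5\varepsilon.
$$

*Its work is bounded by (6) with $H=1+\ln m$ and $\delta=\varepsilon$.*

*Proof.* Run exponential weights [25] over the candidates for $n=\lceil\varepsilon^{-2}\ln m\rceil$ rounds. In each round, use the current weights as the prior in Theorem 1, and give each candidate one simulated total cost as its gain. The expected weighted gain in a round is at most the minimax value plus $4\varepsilon$. The average regret against any candidate is at most $\sqrt{\ln m/(2n)}\le\varepsilon$. Use the policy of a uniformly chosen round. □

## 6. Hard instances

We now make the agent play the prover in an interactive proof.

**Definition 5.** A *look-up protocol* over the prime field $\mathbb F_p$ is a fixed sequence of steps for a verifier with $O(1)$ registers. Each step is one of the following: the prover writes a register; a fresh public uniform *coin* is written to a register; a *look-up* copies a specified earlier coin to a register; or the verifier performs an arithmetic operation or a test. The verifier accepts if every test passes.

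We use two published protocols.

- **(P1)** Consider a 3-CNF formula with $n$ variables, each occurring at most three times. The sum-check protocol [22] verifies that its number of satisfying assignments is divisible by $p$. It has $O(n)$ steps and, after padding, $3n$ look-ups.
- **(P2)** The protocol of Shamir, in the form given by Shen [23], verifies that a quantified Boolean formula is true. It has polynomially many steps.

In both, suppose that $p$ exceeds a suitable constant multiple of the number of steps. Then some prover has a true claim accepted with probability 1, and no prover has a false claim accepted with probability above $1/4$.

Both protocols fit Definition 5. In (P2), we first limit each variable to three occurrences by adding innermost existential copies. The product of the arithmetized clauses then has degree at most three in each variable, so every message is a polynomial of degree at most three. A round needs only the running claim, the message, a fresh coin, and at most one earlier coin. The final evaluation proceeds clause by clause.

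The physical state is too small to store all the coins, so the agent must answer the look-ups itself. A checksum in the physical state catches a few false answers, and audits determined by the hidden candidate catch many.

**Lemma 7.** *Take one of these protocols with $\ell<p$ look-ups, and integers $1\le a\le\ell$ and $k\ge0$. There is a finite-state candidate model satisfying (A1)–(A4), with stagewise-independent candidates, for which*

$$
m\le p^{2a},\qquad S=p^{k+O(1)},\qquad |Y|=p+1,
$$

*and $T\ge\ell$ is linear in the number of steps. It can be constructed in time polynomial in these quantities. If the claim is true, then $v^*=0$. Otherwise,*

$$
v^*\ge\tfrac14\min\Big\{1,\frac{a(k+1)}{4\ell}\Big\}.
$$

*Proof.* The physical state holds the registers, a failure flag, and a checksum in $\mathbb F_p^k$. Each step takes one stage, except that a look-up takes two. Coins arrive as observations, and the agent writes the prover's messages. Observations not specified here are blank.

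Put $e_j=(j,j^2,\dots,j^k)$. When a coin arrives, its value times $e_j$ is added to the checksum for every look-up $j$ that will read it. In the first stage of look-up $j$, the agent supplies an answer, and that answer times $e_j$ is subtracted. In the second stage, the true value is observed if the look-up is *audited*. A false answer that is audited sets the flag, as does a failed test. The only cost is a final cost of 1, incurred if the flag is set or the checksum is nonzero.

Each look-up is audited independently with probability $\beta=a/(4\ell)$, until $a$ audits have occurred. The candidate $\theta$ lists the audited look-ups and the values of their coins. There are at most $(\ell p+1)^a\le p^{2a}$ candidates. Given $\theta$, the remaining coins are independent and uniform, and all other observations are fixed. The candidates are therefore stagewise independent.

If the claim is true, an honest agent pays nothing. Suppose it is false, and let $v$ be the expected cost of a policy. Each coin is uniform and independent of everything observed before it. Hence the verifier with correct look-ups would accept the agent's messages with probability at most $1/4$. By Markov's inequality, all $a$ audits occur with probability at most $\beta\ell/a=1/4$.

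So, with probability at least $1/2-v$, the agent pays nothing, gives at least one false answer, and never exhausts the audits. Any $k$ of the vectors $e_j$ are linearly independent. On this event the agent must therefore give at least $k+1$ false answers, none of which is audited.

Let $\chi$ count the false answers given while audits remain and no earlier false answer has been audited. Each is audited with conditional probability $\beta$, and at most one of them is audited. Hence

$$
v\ge\beta\,\mathbb E\chi\ge\beta(k+1)(1/2-v).
$$

Either $v\ge1/4$ or $v\ge\beta(k+1)/4$. □

The *randomized exponential time hypothesis* states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$. By sparsification [26] and the usual copying of variables, we may assume that each variable occurs at most three times.

**Theorem 3.** *Consider finite-state problems satisfying (A1)–(A4), with stagewise-independent candidates.*

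*(i) Under the randomized exponential time hypothesis, there is a constant $c>0$ with the following property. For every fixed $\varepsilon\in(0,1/12]$, no bounded-error algorithm estimates $\sqrt{v^*}$ within $\varepsilon$ in time*

$$
(mST|Y|)^{O(1)}\exp\Big(\frac{c\,\log m\,\log S}{\varepsilon^2\log^2(T|Y|)}\Big).
$$

*(ii) Distinguishing $v^*=0$ from $v^*\ge1/(16T)$ is PSPACE-hard.*

*(iii) If the candidate is redrawn independently at known stages, then distinguishing $v^*=0$ from $v^*\ge1/2$ is PSPACE-hard.*

*Proof.* For (i), a positive number of satisfying assignments has at most $n$ distinct prime factors. It therefore suffices to decide the claim in (P1) for the first $n+1$ admissible primes, all of size $n^{O(1)}$.

Apply Lemma 7 with $\ell=3n$ and $a=k=\lceil12\varepsilon\sqrt\ell\,\rceil$. Then $\sqrt{v^*}$ is either zero or at least $3\varepsilon$. The instances have size $2^{o(n)}$. For large $n$, we have $\log m\log S=O(\varepsilon^2n\log^2n)$, with an absolute constant, and $T|Y|\ge n$. After error reduction by repetition, the supposed algorithm would decide satisfiability in time $2^{O(cn)+o(n)}$. This is impossible for small $c$.

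For (ii), apply Lemma 7 to (P2) with $a=1$ and $k=0$. The instance has polynomial size, and $v^*\ge1/(16\ell)$ when the formula is false.

For (iii), repeat that instance $16\ell$ times. Redraw the candidate and reset the registers each time, but keep the flag and charge the cost only at the end. If the formula is false, each repetition triggers the flag with conditional probability at least $1/(16\ell)$. Thus $v^*\ge1-e^{-1}$. □

For finite-state problems, simulating the policy of Theorem 1 estimates $\sqrt{v^*}$. On the instances in part (i), the upper and lower exponents therefore agree up to a factor $O(\log^4(T|Y|))$. This comparison uses the square-root measure of error. For plain additive error $\varepsilon$, the lower exponent scales as $\varepsilon^{-1}$ and the upper as $\varepsilon^{-2}$, and we leave that gap open.

**Remark 1.** *Exogeneity is essential in Theorem 1. Following [7, 8], let the candidate be a random clause of a 3-CNF formula. Let the agent assign the variables in turn and be told when the hidden clause becomes satisfied, paying 1 if it never does. The optimal cost is the least fraction of unsatisfied clauses, which is NP-hard to approximate within some constant additive error [27]. Unless NP has randomized quasi-polynomial algorithms, the scheme therefore cannot extend to observations that depend on the decisions.*
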